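# Data Migration and the Order-Optimal Latency–Cost Tradeoff in Large Erasure-coded Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latency of erasure-coded storage depends on the code, the placement of chunks, and the scheduling of requests. Queueing analyses usually fix the first two. This paper lets all three react to the queues, charges node time for every chunk that is moved, and determines the optimal mean latency up to constant factors. Consider $m$ nodes with spare service rate $\varepsilon$ and $R$ redundant chunks per node, and let $mg(x)$ be the request rate of the $xm$ most popular files. The optimal latency has the order of the solution $Q$ of

$$Q\,\bigl(\varepsilon+g(R+\varepsilon Q^2)\bigr)=1 .$$

Migration is therefore worth $\varepsilon Q^2$ redundant chunks per node. With $s$ equally popular files per node and $\varepsilon^{-1/2}\le s\le\varepsilon^{-2}$, a constant number of redundant chunks per node gives every file latency $O((s/\varepsilon)^{1/3})$, and this order is optimal. At $s=1/\varepsilon$ it is $\varepsilon^{-2/3}$, whereas every fixed placement of the same size has latency $\Omega(1/\varepsilon)$. The results assume Poisson requests with arbitrary known rates, bounded code dimensions, and non-preemptive service with comparable rates and bounded mean residual times. The upper bounds require the total spare rate to exceed a constant and, for the general formula, $R$ to be at least of order $\log\log(1/\varepsilon)$.

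## I. Introduction

### A. Motivation

Xiang, Lan, Aggarwal and Chen [1] asked how little latency a storage system can achieve at a given storage cost, when erasure coding, chunk placement and scheduling are optimized together. They bounded the latency of probabilistic scheduling and sought a local minimum of this bound plus the cost. Their code and placement do not respond to the queues, and they name dynamic data management as a direction left open.

Storage systems do move data [2], usually to follow changes in demand. When demand is stationary and known, moving data appears pointless. The loads can be balanced once, and every later move takes time from nodes that are already almost fully used.

This intuition fails when redundancy is scarce. Suppose that each node holds $s$ equally popular chunks and has spare rate $\varepsilon$. Over a time $t$, its backlog fluctuates by about $\sqrt t$. In that time it can afford about $\varepsilon t$ moves. A move costs only one operation, but it redirects a stream of rate about $1/s$ for the rest of the interval. The moves can thus redirect $\varepsilon t^2/s$ requests. This overtakes the fluctuation when $\sqrt t=(s/\varepsilon)^{1/3}$, which can be far below the classical queue length $1/\varepsilon$.

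We prove that this estimate gives the optimum over all policies, and we find its form for arbitrary popularity and larger storage budgets.

### B. Related Work

**Latency of coded storage.** The main approaches are the MDS queue [3], [4], the fork-join queue [5], and probabilistic scheduling [1]. They are surveyed in [6]. These analyses take the placement as fixed while requests are served. We use the heterogeneous model of [1], and its random splitting of request streams.

**Limited flexibility.** Tsitsiklis and Xu showed that a little centralized capacity [7], or a sparse expander between queues and servers [8], greatly reduces delay. Peres, Talwar and Wieder [9] studied partial and graphical choice for balls in bins. The flexibility in these works is built in beforehand. Our fixed-placement policy borrows the ideas of shared capacity and expanders from them.

**Reassigning data or flows.** Liang and Borst [10] studied the tradeoff between delay and the reassignment of flows. They assume a separation of time scales and balance the number of flows per server. In our problem the mean loads are already balanced, and moves correct fluctuations of the queues themselves. Data movement under adversarial requests has been studied with communication cost [11] or rejected requests [12] as the objective.

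**Control with adjustment costs.** Our migration policy controls the drift of each queue and pays for each change, as in Brownian drift control with changeover costs [13]. Cube-root exponents also arise from proportional transaction costs [14]. To our knowledge, the optimal queueing latency with dynamic placement has not been characterized.

### C. Our Contributions

Under the assumptions of Section II, we obtain three results.

(i) *A lower bound for all dynamic policies* (Theorem 1). The policy may re-encode files, move chunks, and hold requests back in order to move them together with their chunk.

(ii) *A matching migration policy* (Theorem 2), for the range where migration matters more than redundancy. It uses a constant number of redundant chunks per node, serves client requests in arrival order at each node, and bounds the latency of every file.

(iii) *The tradeoff and the joint optimum* (Theorem 4 and Corollary 2). A fixed-placement policy supplies the rest of the curve. Together the two policies approximate the minimum of true mean latency plus storage cost, at a uniform price per chunk, within a constant factor and the price of $O(\log\log(1/\varepsilon))$ further chunks per node.

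Results (ii) and (iii) require the total spare rate to exceed a constant. All constants depend only on the largest code dimension and one parameter of the service distributions.

## II. System Model

There are $m$ nodes and $r$ files. File $i$ has $k_i\le k$ data chunks, which may be extended by an MDS code. Its requests form an independent Poisson process of known rate $\lambda_i$. A request consists of $k_i$ reads of different chunks on different nodes, and it finishes when all of them do. As in [1], different requests need separate reads.

A node performs one operation at a time, without interruption. There are three kinds of operation:

- A *read* serves a stored chunk to a request.
- An *export* puts a copy of a stored chunk in transit.
- A *write* stores a chunk at the node. The chunk is either an exported copy or a new coded chunk computed from $k_i$ exports.

Deletion is free. The set $\mathcal S_i$ of nodes holding chunks of file $i$ must always contain at least $k_i$ nodes.

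Operation times are independent. At node $j$ they are distributed as $X_j>0$, with mean $1/\mu_j$. For some $\kappa\ge1$ we assume

$$\kappa^{-1}\le\mu_j\le\kappa,\qquad \mathbb E[X_j-u\mid X_j>u]\le\kappa\quad(u\ge0). \tag{1}$$

This includes deterministic, exponential and shifted exponential times. The spare rate per node is

$$\varepsilon=\frac1m\Bigl(\sum_j\mu_j-\sum_ik_i\lambda_i\Bigr),$$

and we assume $0<\varepsilon\le1/(2\kappa)$. The total request rate $\hat\lambda=\sum_i\lambda_i$ is then of order $m$.

A policy chooses the initial placement and all later operations. It may randomize and use the entire past, but it knows neither future arrivals nor future operation times. The queues start empty. Let $Z_i(t)$ count the unfinished requests for file $i$. Following Little's law, define

$$\bar T_i=\limsup_{T\to\infty}\frac1{\lambda_iT}\int_0^T\mathbb EZ_i(t)\,dt,\qquad \bar T=\sum_i\frac{\lambda_i}{\hat\lambda}\bar T_i .$$

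A policy has *budget* $R$ if the long-run expected average number of chunks, stored or in transit, is at most $\sum_ik_i+Rm$.

**Definition 1** *(Optimal dynamic management).* The optimal latency $T^*(R)$ is the infimum of $\bar T$ over all policies with budget $R$.

Popularity enters through the function

$$g(x)=\frac1m\max\Bigl\{\sum_iw_i\lambda_i:\ 0\le w_i\le1,\ \sum_iw_i\le xm\Bigr\}.$$

It is concave and nondecreasing, with $g(0)=0$. Let $Q=Q(R)$ be the unique positive solution of

$$Q\,\bigl(\varepsilon+g(R+\varepsilon Q^2)\bigr)=1. \tag{2}$$

Throughout, $c$, $C$ and implied constants depend only on $k$ and $\kappa$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\asymp$ for equality up to constant factors.

## III. Lower Bound: All Dynamic Policies

In a window of length $t$, each node faces a fluctuation of order $\sqrt t$. It must be absorbed by queues, by spare capacity, by files that are redundant, or by files that are written elsewhere during the window.

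The last contribution needs care. A policy can observe which files have accumulated many requests and move exactly those. The next lemma shows that any gain from this selection is paid for in waiting time.

**Lemma 1.** *Consider a window $(0,t]$ and a stopping time $\sigma\ge0$, and put $p=\mathbb P(\sigma\le t)$. On $\{\sigma\le t\}$, let $b$ count the requests for file $i$ that arrive in the window and have not finished by time $\sigma$. Otherwise let $b=0$. Then*

$$\mathbb Eb\le p+2p\lambda_it+\frac1t\int_0^t\mathbb EZ_i(u)\,du .$$

**Theorem 1.** *For every $m$ and every $R\ge0$, we have $T^*(R)\ge c\,Q(R)$. A policy with budget $R$ that never writes satisfies $\bar T\ge c/(\varepsilon+g(R))$.*

Both statements are proved in Appendix A.

## IV. Upper Bound: Scheduling with Bundles

In this section we assume

$$\varepsilon m\ge6k\kappa . \tag{3}$$

### A. Cells and bundles

We first separate the most popular traffic and divide the system into parts that can be analyzed one at a time.

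**Lemma 2.** *The nodes can be divided into cells, each with $n\in[1/\varepsilon,4/\varepsilon]$ nodes, so that the following holds. Let $y\ge1$ and $\varepsilon\le\beta\le\min\{1,g(y)\}$. For each cell, prescribe $O(n)$ rates with sum $n\psi$, where $\psi\le\beta/(8\kappa)$. After adding $O(m)$ chunk copies and some fictitious requests, the chunk requests can be divided into streams such that:*

*(i) A cell has one hot stream of each prescribed rate, and one resident stream of rate $\mu_j-\varepsilon/2-\psi$ for each of its nodes $j$. These are independent Poisson processes.*

*(ii) A hot stream of rate $w$ involves at most $2yw/\beta+2$ chunks.*

*(iii) The chunk requests of one file request go to different cells.*

*If no rates are prescribed, $y$ and $\beta$ are not needed.*

Resident streams are always served by their own nodes. With no hot streams, each node is an M/G/1 queue with spare rate $\varepsilon/2$. By the Pollaczek–Khinchin formula, this *plain policy* has budget $O(1)$ and

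$$\bar T_i\le C/\varepsilon\quad\text{for all }i. \tag{4}$$

For the other policies, fix a large constant $K$ and a small constant $\gamma$, and put

$$\phi=\gamma\beta,\qquad B=K/\phi,\qquad \tau=B/\phi .$$

A *bundle* is a hot stream of rate $\phi$. Time is divided into *blocks* of length $\tau$ and *epochs* of $N\le n$ blocks. An epoch has length $H=N\tau$. A bundle brings $B$ requests per block on average, and our target latency is $O(B)$.

Node $j$ runs consecutive *slots*. At the start of a slot it begins an available operation. If there is none, it idles for an independent sample of $X_j$. The slot starts thus form a renewal process that the control does not affect.

Let $S_j(s,t)$ count the slot starts in $(s,t]$. The *noise* at node $j$ is

$$M_j(s,t)=(\text{resident arrivals in }(s,t]\text{ minus their mean})-\bigl(S_j(s,t)-\mu_j(t-s)\bigr),$$

and its *net input* is

$$I_j(s,t)=(\text{requests assigned to }j\text{ in }(s,t])-S_j(s,t)+\tfrac\varepsilon2(t-s).$$

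Let $Y_j(s,t)$ count the exports and writes ordered at $j$ in $(s,t]$. The backlog will be bounded through

$$W_j(u)=\sup_{s\le u}\bigl[I_j(s,u)+Y_j(s,u)-\tfrac\varepsilon4(u-s)\bigr].$$

Within an epoch, we measure time from its start and write $I_j(t)=I_j(0,t)$. A bar over a node quantity denotes its average over the cell.

### B. The balancing rule

Each policy will specify an observable *account* $P_j(t)$, which records the noise and any emergency traffic given to node $j$. Fix an integer constant $\alpha$ and put $D=\alpha+16$.

**Definition 2** *(Balancing rule).* Set $P_j(0)=U_j(0)=0$ at the start of every epoch. At the end of block $e$, put

$$U_j(e)=U_j(e-1)+P_j(e\tau)-P_j((e-1)\tau)-\alpha B+d_j(e)B. \tag{5}$$

Here $d_j(e)$ is the least element of $\{0,\dots,D\}$ that makes $U_j(e)\ge0$, or $D$ if none does. For the next block, $Dn$ *regular bundles* are assigned as follows. Node $j$ receives $d_j(e)$ of them. The rest are dealt one at a time in cyclic order, resuming where the previous deal stopped.

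Let $h_j(t)\in[0,2D]$ be the resulting number at node $j$. In the very first block, take $h_j=D$.

**Lemma 3.** *Suppose that in every epoch*

$$I_j(t)=P_j(t)+\phi\int_0^th_j(u)\,du-\psi't+F_j(t),$$

*where $\psi'=O(\phi)$ does not depend on $j$. Suppose also that, conditionally on the history up to the start of the preceding epoch, the following hold.*

*(a) On an enlarged probability space there are independent variables $G_{j,e}$, with $\|G_{j,e}\|_{20}\le(\alpha-1)B$, such that $|P_j(t)-P_j((e-1)\tau)|\le G_{j,e}$ throughout block $e$.*

*(b) For each $j$, all these increments are at least $-16B$, except on an event of probability $O(N^{-16})$.*

*(c) The variables $\sup_t|F_j(t)|$, $\sup_t|\bar I(t)|$ and $Y_j(0,H)$ have $L^8$ norm $O(B)$.*

*Then there is a constant $C_1$, depending only on $\alpha$ and the implied constants, such that $\varepsilon H\ge C_1B$ implies $\|W_j(u)\|_2=O(B)$ for all $j$ and $u$.*

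Condition (b) is the main difficulty. A node that runs out of work loses capacity, and only a fraction of order $\varepsilon$ may be lost. Noise alone violates (b), since its largest drop among $N$ blocks is of order $B\sqrt{\log N}$. The two policies below supply emergency traffic in different ways.

Constants are chosen in the order $K$, $\alpha$, $C_1$, $\gamma$.

### C. Migration

**Theorem 2.** *Assume (3). Let $q\ge\varepsilon^{-1/2}$ satisfy $q\,g(\varepsilon q^2)\ge1$. There is a policy with budget $O(1)$ and $\bar T_i\le Cq$ for every file $i$. At each node it serves client reads in arrival order.*

Take $y=\varepsilon q^2$, $\beta=1/q$ and $N=\lceil C_1\phi/\varepsilon\rceil$. If $\varepsilon q>C_1\gamma$, the plain policy suffices. Otherwise, pad each bundle with fictitious chunks to exactly $x=\lfloor4y\rfloor$ chunks. Then $N\le2C_1\gamma/(\varepsilon q)$ and $xN\le8C_1\gamma q$. For small $\gamma$ we therefore have $\beta\ge\varepsilon$ and

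$$N\le n,\qquad xN\le\gamma B,\qquad 8\phi N\le1,\qquad \tau/N\ge B. \tag{6}$$

**Teams.** Sudden drops are rare but need a fast response. We treat each time scale separately, in the manner of a chaining argument. Let $L=\lfloor\log_{256}N\rfloor$. For $1\le\ell\le L+1$, divide each block into *level-$\ell$ intervals* of length $\tau_\ell=16^{-\ell}\tau$, and put $b_\ell=2^{-\ell}B$. A node is *starved* in a level-$\ell$ interval if its noise over that interval is less than $-b_\ell$.

Besides its regular bundles, the cell has $t_\ell=\lceil256^{-\ell}n\rceil$ *teams* of level $\ell$, for $1\le\ell\le L$. Each such team consists of $8^{\ell+1}$ bundles. Since $t_\ell\le2\cdot256^{-\ell}n$, all teams together contain at most $n$ bundles.

At the end of each level-$\ell$ interval, the teams of that level are awarded for the next one. Each starved node gets one, as long as teams remain. The *spare* teams are dealt cyclically, with a separate pointer for each level. At time zero all teams count as spare. An award carries a *credit* equal to the mean number of requests it brings:

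$$8^{\ell+1}\phi\tau_\ell=8b_\ell=16b_{\ell+1}. \tag{7}$$

The account $P_j$ is the noise plus the credits awarded so far. At time zero, the roles of all bundles in the cell are permuted uniformly at random.

**Moving the chunks.** By (6), we can choose $\Delta\in[B,2B]$ such that $\tau_L$ is a multiple of $\Delta$. Assignments change only at the times $p\Delta$. The moves ordered at $p\Delta$ form *round* $p$, which starts at that time or when round $p-1$ ends, whichever is later. A round performs all its exports and then all its writes. These operations have priority at slot starts.

Let $f_p$ be the end of round $p$. A request arriving in $(p\Delta,(p+1)\Delta]$ is assigned to the node to which its stream is then assigned. It becomes available at time

$$r_p=\max\{(p+1)\Delta,f_p\}.$$

An old copy is deleted once its round has ended and the requests assigned to that copy have finished.

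Appendix E analyzes this policy.

### D. Fixed placement

When the budget is large, permanent copies can take the place of moves.

**Theorem 3.** *Assume (3). For every $y\ge1$ there is a policy that never writes, has budget $O(y+\log\log(10/\varepsilon))$, and satisfies $\bar T\le C/(\varepsilon+g(y))$.*

Put $\beta=\min\{1,g(y)\}$. By (4), we may assume $\beta\ge\varepsilon$ and $\varepsilon\le4^{-6}$. Let $N$ be the power of $4$ in $(n/4,n]$, and let $L=\lceil\log_2(2\ln N)\rceil$. Then $4^L\le N$. Also $\varepsilon H\ge B/(4\gamma)\ge C_1B$ for small $\gamma$.

**Regular bundles.** Expanders of a fixed even degree exist on every sufficiently large number of vertices [15]. Repeating edges gives a $2D'$-regular multigraph on the cell, with $D\le D'=O(D)$, in which at least $2D\min\{|A|,n-|A|\}$ edges leave each vertex set $A$. Each edge is a bundle stored at both endpoints.

In each block, we assign each edge to one endpoint so that node $j$ gets $D'-D+h_j$ edges. By Hall's theorem this is possible if the demand of every set $A$ is at least the number of edges inside $A$. That holds here, because $|h_j-D|\le D$ and $\sum_j(h_j-D)=0$ give

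$$\sum_{j\in A}(D'-D+h_j)\ge D'|A|-D\min\{|A|,n-|A|\}.$$

**Reserves.** For $1\le\ell\le L$, divide the cell into groups of $4^\ell$ consecutive nodes, with the last group absorbing the remainder. These partitions are nested, and a group has at most seven children. Each level-$\ell$ group has a hot *reserve stream* of rate $2^{-\ell}\phi$, stored on all its nodes.

A level-$\ell$ *frame* consists of $4^\ell$ blocks. Reserve requests arriving in one frame are held as the group's *stock* for the next frame. The first stocks are fictitious and have the same law. Each reserve request is marked with a uniformly random node of its group. If it is still in stock when its frame of use ends, it is assigned to that node.

Let $\nu_j(t)$ be the noise since the start of the block, plus the centered arrivals of the bundles assigned to $j$. By time $t$ of the block, node $j$ has made

$$\Bigl\lfloor\bigl(\sup_{u\le t}(-\nu_j(u))-B\bigr)^+\Bigr\rfloor$$

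*calls*. A call takes a request from the lowest-level nonempty stock among the groups containing $j$. It fails if all are empty. The increment of $P_j$ in a block is $\nu_j$ plus the number of reserve requests received. Assigned requests are available at once.

Appendix F analyzes this policy.

## V. Application: Joint Latency and Cost Optimization

### A. The optimal tradeoff

**Theorem 4.** *Assume (1), $0<\varepsilon\le1/(2\kappa)$ and $\varepsilon m\ge6k\kappa$. There is a constant $C_0$ such that, for arbitrary request rates,*

$$c\,Q(R)\le T^*(R)\le C\,Q(R)$$

*whenever $R\ge C_0\log\log(10/\varepsilon)$. The same holds whenever $C_0\le R\le\varepsilon Q(R)^2$, and in that range one policy has $\bar T_i\le CQ(R)$ for every file.*

*Proof.* The lower bound is Theorem 1. If $\varepsilon\ge1/(2Q)$, use (4). Otherwise $g(R+\varepsilon Q^2)\ge1/(2Q)$. If $R\le\varepsilon Q^2$, apply Theorem 2 with $q=2Q$. If $R>\varepsilon Q^2$, concavity gives $g(R)\ge1/(4Q)$. Apply Theorem 3 with $y$ a small constant multiple of $R$, and use concavity again. $\square$

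**Corollary 1.** *Under the hypotheses of Theorem 4, let $r=sm$ and $\lambda_i\propto i^{-z}$ with $0\le z<1$. With constants that also depend on $z$,*

$$T^*(R)\asymp1+\min\Bigl\{\frac1\varepsilon,\ \Bigl(\frac s\varepsilon\Bigr)^{\frac{1-z}{3-2z}},\ \Bigl(\frac sR\Bigr)^{1-z}\Bigr\}.$$

*Proof.* Substitute $g(x)\asymp\min\{1,(x/s)^{1-z}\}$, valid for $x\ge1$, into (2). $\square$

The three terms correspond to spare capacity, migration and redundancy. For equal popularity and $\varepsilon^{-1/2}\le s\le\varepsilon^{-2}$, Theorems 1 and 2 directly give

$$T^*(C_0)\asymp(s/\varepsilon)^{1/3}.$$

At $s=1/\varepsilon$, this is $\varepsilon^{-2/3}$. By Theorem 1, a fixed placement with the same budget has latency $\Omega(1/\varepsilon)$ under every scheduler. It needs $\Omega(\varepsilon^{-1/3})$ redundant chunks per node to match the dynamic policy.

### B. Minimizing latency plus cost

With a uniform storage price, the avoidable cost is $\theta R$ for some $\theta>0$. The joint problem then reduces to one variable.

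**Corollary 2.** *Assume (1), $0<\varepsilon\le1/(2\kappa)$ and (3). Let $R^*$ minimize $Q(R)+\theta R$ over $R\ge0$. Put $R_0=C_0\log\log(10/\varepsilon)$ and $R=\max\{R^*,R_0\}$. The policy of Theorem 4 with budget $R$ satisfies*

$$\bar T+\theta R\le C\inf_{R'\ge0}\bigl[T^*(R')+\theta R'\bigr]+\theta R_0 .$$

*Proof.* Since $Q$ is nonincreasing, the left side is at most $CQ(R^*)+\theta R^*+\theta R_0$. Apply Theorem 1 at every $R'$. $\square$

Equation (2) and subadditivity of $g$ also give

$$\max\{1/Q(0),\,g(R)\}\le1/Q(R)\le1/Q(0)+g(R).$$

Up to constant factors, the tradeoff is therefore flat until $g(R)$ reaches $1/Q(0)$. Below that point, redundancy adds nothing to the order of latency that spare capacity and migration already provide.

## VI. Conclusions

In large systems, one equation gives the order of the optimal latency when coding, placement and scheduling are all dynamic. Migration can reduce latency by a polynomial factor in $1/\varepsilon$, even though demand is stationary and every move consumes capacity. Our policies use only copies of data chunks, so for bounded $k$, coding within a file cannot improve the order of the tradeoff in the range of Theorem 4.

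The constants are not optimized, and no implementation is reported. Heavy-tailed service, cancellation of running reads, unknown popularity, node-dependent prices and durability constraints are outside the results.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\tilde Z(u)\le Z_i(u)$ count the unfinished requests that arrived in the window. The process $\tilde Z(\tilde Z-1)$ starts at zero. It increases by $2\tilde Z(u-)$ at an arrival and never increases otherwise. Hence

$$\mathbb E\bigl[\tilde Z(\tilde Z-1)\bigr](\sigma\wedge t)\le2\lambda_i\int_0^t\mathbb EZ_i .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E[\tilde Z(\sigma);\sigma\le t]\le p+\Bigl(2p\lambda_i\int_0^t\mathbb EZ_i\Bigr)^{1/2}\le p+p\lambda_it+\frac1t\int_0^t\mathbb EZ_i .$$

Arrivals after $\sigma$ contribute at most $p\lambda_it$ in expectation. $\square$

*Proof of Theorem 1.* Assume $\bar T<\infty$, and write $Z=\sum_iZ_i$. Fix a window of length $t\ge t_0$, where $t_0$ is a large constant, and measure time from its start.

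Call file $i$ *tight* if $|\mathcal S_i|=k_i$ at time $0$. Below, $\mathcal S_i$ always refers to that time. Let $a_i$ count the arrivals of file $i$ in the window, and put

$$A_j=\sum_{i\text{ tight}:\ j\in\mathcal S_i}a_i .$$

Let $n_j$ count the operations that $j$ starts in the window, and let $\iota_j$ be its idle time.

*Fluctuation at one node.* Let $X_{j,1},X_{j,2},\dots$ be the durations of the successive operations that $j$ starts after time $0$. Given the past, $A_j$ is Poisson and independent of these durations. Jensen's inequality gives

$$\mathbb E\Bigl|\sum_{l\le A_j}X_{j,l}-t\Bigr|\ge\mathbb E|A_j/\mu_j-t|\ge c\sqrt t .$$

The last step is immediate if the conditional mean of $A_j$ is below $\mu_jt/2$. Otherwise it holds because every atom of $A_j$ has probability $O(t^{-1/2})$.

The sum $\sum_{l\le n_j}X_{j,l}$ differs from $t$ by at most $\iota_j$ plus two residual times, each of mean at most $\kappa$. The events $\{A_j\ge l\}$ and $\{n_j\ge l\}$ are determined without $X_{j,l}$. The expected distance between the two sums is therefore $\mathbb E|A_j-n_j|/\mu_j$, and

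$$c\sqrt t\le2\kappa+\mathbb E\iota_j+\kappa\,\mathbb E|A_j-n_j| . \tag{8}$$

*Accounting by file.* Let $n_{ij}$ count the reads of file $i$ that $j$ starts in the window. For a file that is not tight, we use $\sum_jn_{ij}\le k(a_i+Z_i(0))$.

For a tight file, put $o_i=\sum_{j\notin\mathcal S_i}n_{ij}$. A request uses a node at most once, and a finished request has used $k_i$ nodes. Thus

$$n_{ij}\le a_i+Z_i(0),\qquad \sum_{j\in\mathcal S_i}n_{ij}\ge k_i(a_i-Z_i(t))-o_i .$$

It follows that

$$\sum_{j\in\mathcal S_i}|a_i-n_{ij}|+o_i\le2kZ_i(0)+kZ_i(t)+2o_i .$$

Let $\sigma_i$ be the first completion of a write of file $i$ in the window, and put $p_i=\mathbb P(\sigma_i\le t)$. No read outside $\mathcal S_i$ starts before $\sigma_i$. So $o_i\le k(Z_i(0)+b)$, with $b$ as in Lemma 1.

Let $Y$ count all exports and writes started in the window. Summing (8) over the nodes gives

$$cm\sqrt t\le m+\mathbb E\Bigl[Y+\sum_j\iota_j+Z(0)+Z(t)+\frac1t\int_0^tZ+t\!\!\sum_{i\text{ not tight}}\!\!\lambda_i\Bigr]+\sum_ip_i(1+\lambda_it). \tag{9}$$

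*Averaging over windows.* Choose $T\to\infty$ along a sequence on which $\mathbb EZ(T)$ is bounded. On $[0,T]$, the expected number of reads started is $T\sum_ik_i\lambda_i-o(T)$. By Wald's identity, the expected number of exports and writes, plus the expected idle times weighted by $\mu_j$, is at most $\varepsilon mT+o(T)$.

Choose the start of the window uniformly in $[0,T-t]$. Up to terms that vanish as $T\to\infty$,

$$\mathbb E\Bigl[Y+\sum_j\iota_j\Bigr]\le\kappa\varepsilon mt,\qquad \sum_ip_i\le\varepsilon mt,\qquad \sum_ip_i\lambda_i\le mg(\varepsilon t).$$

Every file that is not tight uses a redundant chunk. By concavity, such files have expected total rate at most $mg(R)$. Each term involving $Z$ is at most $\hat\lambda\bar T\le\kappa m\bar T$. Hence (9) becomes

$$c\sqrt t\le1+\bar T+t\bigl(\varepsilon+g(R)+g(\varepsilon t)\bigr). \tag{10}$$

Take $\sqrt t=\eta Q$ for a small constant $\eta$. By (2), the last term is at most $2\eta^2Q$. This proves $\bar T\ge cQ$ when $Q$ exceeds a constant. For bounded $Q$, use $\bar T\ge1/(k\kappa)$, which holds because at most $kZ$ reads are in progress at any time.

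Without writes, the term $g(\varepsilon t)$ is absent from (10). Taking $\sqrt t=\eta/(\varepsilon+g(R))$ gives the second claim. $\square$

### B. Proof of Lemma 2

If a decreasing list of nonnegative numbers is dealt cyclically into $k$ piles, each pile's sum differs from the average by at most the largest number.

Deal the nodes into $k$ *layers* in decreasing order of $\mu_j$. Split the requests of file $i$ at random into $\lceil\lambda_i\rceil$ streams of equal rate, each with its own copy of the data chunks. This adds $O(m)$ chunks. List all chunks by decreasing rate, keeping those of one file copy together, and deal them into the layers.

The chunks of a file copy land in different layers, so the chunk streams within one layer are independent. By (3), the capacity of a layer exceeds its load by at least

$$\varepsilon m/k-\kappa-1\ge\tfrac\varepsilon2(m/k+1).$$

Add fictitious requests until the excess is exactly $\varepsilon/2$ per node. Divide each layer into cells of between $\lceil1/\varepsilon\rceil$ and $2\lceil1/\varepsilon\rceil$ nodes.

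Put $a=\beta/(2y)\le1/2$. Files with rate below $a$ contribute at most $m\beta/2$ to $mg(y)$. The other files therefore have total rate at least $m\beta/2$, and their split streams still have rate at least $a$. In every layer, chunks of rate at least $a$ thus carry at least $m\beta/(2k)-1\ge m\beta/(4k)$. This covers the prescribed hot rates.

Lay the streams of a layer along a line in decreasing order of rate, with the fictitious traffic last. Cut off the hot streams first and the resident streams next. A cut inside a chunk's stream is realized by random splitting and one more copy. There are $O(m)$ cuts, and a hot piece of length $w$ meets at most $w/a+2$ chunks. $\square$

### C. Three standard estimates

From now on we work in one cell. Its history consists of its arrivals, marks and slot starts, together with the initial randomization.

**Lemma 4.** *Let $M$ be a centered Poisson process of rate at most $\kappa+1$, minus the centered slot count of a node. For a stopping time $s$ and $0<v\le1$,*

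$$\mathbb P\Bigl(\sup_{u\ge0}\bigl(|M(s,s+u)|-vu\bigr)>z\Bigm|\text{history at }s\Bigr)\le Ce^{-cvz}. \tag{11}$$

*For $H\ge1$, the average of $n$ independent such processes satisfies, conditionally on the same history,*

$$\Bigl\|\sup_{u\le H}|\bar M(s,s+u)|\Bigr\|_8\le C\bigl(1+\sqrt{H/n}\bigr).$$

*Proof.* By (1), $\mathbb P(X_j>u+2\kappa\mid X_j>u)\le1/2$. Slot durations and conditional residuals therefore have uniform exponential tails. Allot drift $v/2$ to each of the two parts of $M$. Apart from one residual, the slot deviations are bounded by the maxima of random walks with steps $1-(\mu_j+v/2)X_j$ and $(\mu_j-v/2)X_j-1$. Both steps have mean at most $-v/(2\kappa)$, so their exponential moments at $cv$ are at most one. The exponential maximal inequality applies to these walks and to the Poisson part, and gives (11).

Taking $v=H^{-1/2}$ gives $\|M(s,s+H)\|_8\le C\sqrt H$. By Wald's identity, $M$ becomes a martingale after adding $\mu_j$ times the conditional mean residual of the current slot, which is bounded. The Doob and Burkholder inequalities give the second claim. $\square$

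Taking $v=\phi/2$ in (11), we obtain for one block

$$\mathbb P\Bigl(\sup_{u\le\tau}|M(s,s+u)|>z\Bigm|\text{history at }s\Bigr)\le Ce^{-cKz/B}\qquad(z\ge B). \tag{12}$$

Note also that $\sqrt{H/n}\le\sqrt\tau\le B$.

**Lemma 5.** *Let $\xi_e\ge0$ be adapted to $(\mathcal F_e)$. Suppose $\mathbb E[\xi_e^p\mid\mathcal F_{e-2}]\le A^p$, where $p>2$ is fixed and $A=O(B)$. Then*

$$\mathbb P\Bigl(\max_{l\ge0}\sum_{e-l<f\le e}(\xi_f-A-B)>z\Bigr)\le C(B/z)^{p/2-1}.$$

*Proof.* Center each term at its conditional mean, and apply Burkholder's inequality to the even and odd terms separately. A sum of $l$ terms exceeds $z$ with probability at most $Cl^{p/2}B^p/(z+lB)^p$. Sum over $l$. $\square$

We also use *quantile coupling*. Suppose that, given the past at each stage $e$, the variables $\xi_{1,e},\dots,\xi_{n,e}$ are independent and have tails bounded by one fixed tail function. On an enlarged space, they are then bounded by an i.i.d. array with that tail, independent of the initial conditioning. To construct it, apply the randomized conditional probability transform at each stage.

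### D. Proof of Lemma 3

Fix an epoch and condition as in the statement. Put

$$U_j^*(e)=\max_{l\ge0}\sum_{e-l<f\le e}(G_{j,f}-\alpha B).$$

If $d_j(e)>0$, then $U_j(e)<B$. Induction in (5) therefore gives $U_j(e)\le B+U_j^*(e)$. Lemma 5 with $p=20$ gives $\|U_j^*(e)\|_8=O(B)$.

The $U_j^*$ are independent across nodes, so $\bar U^*(e)$ deviates from its mean by $O(B/\sqrt n)$ in $L^8$. Since $N\le n$,

$$\Bigl\|\max_{e\le N}\bar U^*(e)\Bigr\|_8=O(B). \tag{13}$$

Outside the exceptional event in (b), we have $U_j(e)\ge0$ for all $e$, because $D=\alpha+16$. Let $\zeta_j$ equal $\sum_{e\le N}(G_{j,e}+\alpha B)$ on that event and zero elsewhere. Then always $U_j(e)\ge-\zeta_j$. Hölder's inequality gives

$$\|\zeta_j\|_8\le O(NB)\cdot O(N^{-16})^{1/16}=O(B).$$

The numbers of bundles dealt cyclically to two nodes differ by at most one. Summing (5), and allowing for the delay of one block, we find that $I_j(e\tau)-F_j(e\tau)-U_j(e)$ is the same for all $j$ up to a deterministic $O(B)$. Subtracting the cell average yields

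$$I_j(e\tau)=U_j(e)-\bar U(e)+\bar I(e\tau)+F_j(e\tau)-\bar F(e\tau)+O(B). \tag{14}$$

Within block $e$, the change in $I_j-F_j$ equals the change in $P_j$ up to $O(B)$. The latter lies between $-16B-\zeta_j$ and $G_{j,e}$. Together with (13), (14) and (c), this gives

$$\|I_j(t)\|_8=O(B)\ \text{ for each }t,\qquad \Bigl\|\sup_{t\le H}I_j(t)^-\Bigr\|_8=O(B).$$

For epoch $f$, let

$$\xi_f=\sup_tI_j(t)^-+|I_j(H)|+Y_j(0,H).$$

Given the history through epoch $f-2$, its $L^8$ norm is at most some $A=O(B)$. Choose $C_1$ with $C_1B/4\ge A+B$. If $u$ is at position $t$ in epoch $e$, then

$$W_j(u)\le|I_j(t)|+\xi_e+\xi_{e-1}+\max_{l\ge0}\sum_{e-2-l<f\le e-2}(\xi_f-\varepsilon H/4).$$

Lemma 5 with $p=8$ bounds the last term by $O(B)$ in $L^2$. $\square$

### E. Proof of Theorem 2

Steps 1–3 use the choice of $N$ and $\gamma$ only through (6). Their constants, and hence $\alpha$ and $C_1$, can be fixed before $\gamma$.

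*Step 1: condition (a).* For $\ell\le L+1$, apply (11) with $v=b_\ell/(2\tau_\ell)=8^\ell\phi/2$, which is at most one by (6). Given the past, the probability that $|M_j|$ exceeds $b_\ell$ on some initial segment of a level-$\ell$ interval is at most

$$\pi_\ell=Ce^{-cK4^\ell}. \tag{15}$$

In $e$ consecutive blocks, the level-$\ell$ pointer advances at most $2en16^{-\ell}$ places. Each node thus gets at most $\lceil2e16^{-\ell}\rceil$ spare teams of that level. In particular, spare credits total at most $8B$ per block.

Within a block, the increments of $P_j$ are consequently bounded in absolute value by

$$\sup|M_j|+8B+\sum_{\ell\le L}8b_\ell\cdot\#\{\text{level-}\ell\text{ intervals in which }j\text{ is starved}\}.$$

These bounds are independent across nodes given the past. By (12) and (15), their conditional $L^{21}$ norms are at most

$$CB+\sum_\ell8b_\ell16^\ell\pi_\ell^{1/21}=O(B).$$

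Markov's inequality and quantile coupling give (a) for a constant $\alpha$.

*Step 2: condition (b).* For large $K$, the probability that more than $t_\ell$ nodes are starved in a given level-$\ell$ interval is at most

$$\binom n{t_\ell}\pi_\ell^{t_\ell}\le(3\cdot256^\ell\pi_\ell)^{t_\ell}\le\exp(-4^\ell t_\ell)\le\exp(-n^{1/4}).$$

An epoch has at most $2n^2$ intervals of levels $1,\dots,L$. It has at most $16N^2$ intervals of level $L+1$, and $4^{L+1}\ge N^{1/4}$. Fix $j$. Outside an event of probability $O(N^{-16})$, both of the following hold:

- Every starved node at every level $\ell\le L$ receives a team.
- The noise of $j$ is at least $-b_{L+1}$ on every initial segment of every level-$(L+1)$ interval.

In that case, we claim that over any level-$\ell$ interval, the noise of $j$ plus its credits of levels at least $\ell$ is at least $-b_\ell$. Credits at the right endpoint are included.

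The claim holds for $\ell=L+1$. For smaller $\ell$, it is immediate if $j$ is not starved. If $j$ is starved, the sixteen subintervals contribute at least $-16b_{\ell+1}$ by induction, and the award cancels this by (7).

An initial segment of a block consists of at most fifteen intervals of each level, followed by an initial segment of a level-$(L+1)$ interval. The increment of $P_j$ over it is thus at least $-16B$.

*Step 3: condition (c).* Let $A_j$ count the bundles awarded to $j$ during an epoch, with multiplicity, including regular bundles and those held at the start. Since $8^L\le N$,

$$\|A_j\|_8\le2D(N+1)+\sum_{\ell\le L}8^{\ell+1}\bigl(3+2N16^{-\ell}+N16^\ell\pi_\ell^{1/8}\bigr)=O(N).$$

Hence $Y_j(0,H)\le2xA_j$ has $L^8$ norm $O(B)$ by (6).

Take $\psi'=\psi$. A node holds at most two teams per level, so its credits differ from the integrated rate of its teams by at most $16B$. The rest of $F_j$ is the martingale of centered bundle arrivals at $j$. It has unit jumps, and its compensator over the epoch is at most $BA_j$. The Burkholder–Rosenthal inequality gives

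$$\bigl\|\sup|F_j|\bigr\|_8\le16B+C\bigl(\sqrt{NB}+1\bigr)=O(B).$$

Finally, $\bar I$ is the centered arrival count of the whole cell minus its centered slot count, divided by $n$. Lemma 4 bounds it. Lemma 3 now gives $\|W_j(u)\|_2=O(B)$.

*Step 4: duration of rounds.* A node holds $O(N)$ bundles. In one round it therefore performs $O(xN)=O(\gamma\Delta)$ exports and writes.

By (11), from any stopping time a node starts at least $u/(2\kappa)-\xi$ slots within time $u$, for all $u$, where $\xi$ has a uniform exponential tail. Apply this to all $n$ nodes in each of the two phases of a round. For small $\gamma$, the duration $\Theta$ of the round satisfies

$$\mathbb E\bigl[e^{c(\Theta-\Delta)}\mid\text{past}\bigr]\le Cn^2e^{-c\Delta/2}\le\tfrac12 .$$

Here we used $n\le4q^2\le4\Delta^2$ and $\Delta\ge K/\gamma$. The same estimate holds for the remaining duration from a stopping time. In particular, its conditional mean is at most $\Delta$.

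The lag $\delta_p=r_p-(p+1)\Delta$ satisfies $\delta_p=(\delta_{p-1}+\Theta_p-\Delta)^+$. By induction,

$$\mathbb Ee^{c\delta_p}\le2 . \tag{16}$$

Consequently, the number $J(u)$ of rounds ordered but unfinished at time $u$ has bounded mean.

*Step 5: backlog.* Let $V_j(u)$ count the requests assigned to $j$ and not yet started. Let $s$ be the last start of an idle slot up to $u$, or zero if there is none. Let $p$ be the first index with $r_p>s$.

Then $p\Delta\le s$. At time $s$, all rounds before $p$ have ended, and no request that arrived by $p\Delta$ is waiting at $j$. Every slot in $(s,u]$ is used for a later request or for a round numbered at least $p$. Therefore

$$V_j(u)\le W_j(u)+\max_{p:\,p\Delta\le u}\bigl[S_j(p\Delta,r_p)-\tfrac\varepsilon4(u-p\Delta)\bigr].$$

By (11) and (16), $S_j(p\Delta,r_p)$ exceeds $C\Delta+z$ with probability at most $Ce^{-cz}$. A union bound over $p$ gives

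$$\|V_j(u)\|_2\le C\bigl(B+\log(1/\varepsilon)\bigr)=O(B).$$

*Step 6: latency of each file.* Consider a chunk request that arrives at time $u$ and is assigned to $j$. Its conditional mean time until availability is at most $(1+J(u))\Delta$. It then waits for at most $V_j(u-)$ earlier requests and for the operations of later rounds. For small $\gamma$, those rounds order at most $\Delta/(4\kappa)$ operations at $j$ per time $\Delta$. The slot estimate of Step 4 bounds its conditional mean latency by

$$C\bigl(V_j(u-)+(1+J(u))\Delta\bigr).$$

Since arrivals are Poisson, we may average this bound over time. For a resident stream, the result is $O(B)$.

For a bundle, the node $j$ is random. Let $\hat h_j$ be the total number of bundles assigned to $j$. At all times,

$$\Bigl(\sum_j\hat h_j^2\Bigr)^{1/2}\le2D\sqrt n+\sum_{\ell\le L}8^{\ell+1}\sqrt{2t_\ell}=O(\sqrt n).$$

All bundles have the same rate and padded size, and their roles were permuted uniformly. By the Cauchy–Schwarz inequality, the mean backlog seen by any given bundle is at most

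$$\frac1{Dn}\,\mathbb E\sum_j\hat h_jV_j=O(B).$$

The latency of a file request is at most the sum of its $k_i$ chunk latencies. Hence $\bar T_i=O(B)=O(q)$.

*Step 7: storage.* Lemma 2 adds $O(1)$ chunks per node. Each moved chunk has one extra copy during its round, whose conditional mean duration is at most $\Delta$. By Step 3, the average number of these copies per node is $O(B\Delta/H)=O(\varepsilon B)$. This is $O(1)$, since $\varepsilon q\le C_1\gamma$.

An old copy kept after its round has an unfinished hot request assigned to it. By Step 6 and Little's law, there are $O(\phi B)=O(1)$ such requests per node on average. $\square$

### F. Proof of Theorem 3

The decomposition in Lemma 3 holds with $F_j=0$ and $\psi'=\psi-(D'-D)\phi$. Also $Y_j=0$. Take $\gamma$ small enough that $2D'\phi\le1$ and $B\ge20$.

*Condition (a).* Given the past and all reserve streams, the processes $\nu_j$ in a block are independent and satisfy (12). Quantile coupling bounds their absolute suprema by i.i.d. variables $\nu^*_{j,e}$ with the tail in (12), independent of the reserve streams.

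A node makes at most $(\nu^*_{j,e}-B)^+$ calls in block $e$. The leftovers it receives are at most the number of requests bearing its mark in the stocks that expire with this block. These numbers are independent Poisson variables with means at most $\sum_\ell2^\ell B/4^\ell\le B$. They involve only arrivals in the current and preceding epochs. Adding them to $2\nu^*_{j,e}$ gives the array in (a).

*Condition (b).* A *level-$\ell$ box* is a level-$\ell$ group together with a level-$\ell$ frame. A level-$0$ box is a node together with a block. Each box splits into at most $28$ boxes of the level below.

For a level-$0$ box, put $\omega=(\nu^*_{j,e}-B)^+$. For a higher box with initial stock $\Sigma$, put

$$\omega=\Bigl(\sum_{\text{children}}\omega-\Sigma\Bigr)^+ .$$

By induction, $\omega$ bounds the number of calls in the box that are not met at its level or below. The children's values and $\Sigma$ are independent, and $\Sigma$ is Poisson with mean $2^\ell B$.

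Let $\eta=20/B\le1$. For large $K$, (12) gives $\mathbb Ee^{\eta\omega}\le2$ at level zero. If this holds at level $\ell-1$, then

$$\mathbb E\exp\Bigl(\eta\sum_{\text{children}}\omega-\eta\Sigma\Bigr)\le2^{28}\exp(-10\cdot2^\ell)<1 .$$

So $\mathbb Ee^{\eta\omega}\le2$ also holds at level $\ell$. At level $L$, the same display gives $\mathbb P(\omega>0)\le2^{28}N^{-20}$.

A node lies in at most $N$ level-$L$ boxes per epoch. Except with probability $O(N^{-16})$, none of its calls fails. Its increments of $P_j$ are then at least $-B-1$.

*Condition (c).* The average $\bar I$ is an average of the kind bounded in Lemma 4, minus $1/n$ times the change in the number of held reserve requests. During a block, that number is at most the number of reserve arrivals in the current and preceding frames of all levels. This is Poisson with mean at most

$$\sum_\ell\frac n{4^\ell}\cdot2\cdot2^\ell B\le2nB .$$

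Its maximum over $N\le n$ blocks has $L^8$ norm $O(nB)$. This proves (c).

*Latency and storage.* Counting from the last idle slot shows that node $j$ has at most $W_j+O(1)$ unfinished assigned requests. By Lemma 3 and the bound on held requests, the system contains $O(mB)$ unfinished chunk requests on average. Since $\hat\lambda\asymp m$, we get $\bar T=O(B)=O(1/\beta)$, which is the required bound.

Each node stores $2D'$ bundles of $O(y)$ chunks. Its reserves use at most $\sum_{\ell\le L}(2y2^{-\ell}+2)$ chunks. The budget is therefore $O(y+L)$, and $L=O(\log\log(10/\varepsilon))$. $\square$
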